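# Proper Sample Compression, and Hill-Climbing that Improves in Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that tunes a performance system must return one of the performance elements it was offered, and its user would like each new query to make that element better. This paper shows that both demands can be met, in distribution, after a start-up period of bounded length. Suppose the set of queries is countable, and the utilities lie in $[0,1]$ and have pseudo-dimension $d$. We present a randomized learner, RISE, whose expected utility after $n$ queries is within $O(\sqrt{d\ln n/n})$ of the global optimum. After its first $2^{O(d)}$ queries, the probability that it reaches any given utility level never decreases, whatever the query distribution.

The main tool is a theorem about sample compression: every class of VC dimension $d$ on a countable domain has a *proper* compression scheme of size $2^{O(d)}$, regardless of the sample size. The general scheme of Moran and Yehudayoff reconstructs a majority vote, which may lie outside the class. Ours reconstructs a member of the class. We do not claim that either construction is computationally efficient.

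## 1 Introduction

Many learning systems choose among performance elements, such as clause orderings, priority orderings of defaults, or Horn approximations, by watching the queries that a user poses. Greiner's PALO algorithm [12] was designed to make this process trustworthy. With probability $1-\delta$, each of its steps raises the expected utility, and it stops near a local optimum.

Such a guarantee says nothing about the remaining runs. Further training can therefore increase the chance of ending with a very poor element. We ask for a learner that approaches the *global* optimum and for which, at every level $u$, the probability of having utility at least $u$ never decreases. Every user who prefers higher utility, however averse to risk, would then welcome one more query.

There are two difficulties. First, any element that the learner may eventually return can be returned by mistake. A learner that never increases its risk must thus give appreciable probability, early on, to elements that will be justified only by much more data. This suggests sample compression, in which a bounded number of examples describes a hypothesis that fits an arbitrarily large sample.

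Second, the known general compression scheme [19] describes a *majority vote* of hypotheses. A vote of clause orderings is not a clause ordering, and it has no utility in PALO's framework. We need a *proper* scheme, which describes a member of the given class. To our knowledge, no bound on the size of proper schemes in terms of the VC dimension alone was known, even for finite classes.

Theorem 1 gives such a bound for all classes on countable domains. Theorem 2 uses it to obtain the desired learner, for countably many queries and bounded utilities of finite pseudo-dimension. Its guarantee begins after a start-up period that depends only on that dimension. Theorem 3 shows that such a period is unavoidable in general.

Section 2 discusses earlier work, and Section 3 fixes the framework. Section 4 presents the compression scheme, and Section 5 the learner. Section 6 discusses limitations. The proofs appear in the appendix.

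## 2 Related Results

**Learners that improve.** Empirical risk minimization can get worse with more data [15], and Viering, Mey and Loog [23] asked when this can be avoided. Wrappers that test a candidate before adopting it, as PALO does, give approximate or high-probability forms of monotonicity [24, 17]. Pestov [21] found a universally consistent classifier whose expected error never increases. Bousquet et al. [5] showed that any classifier with finitely many labels can be modified to have that property.

The last result concerns the mean of the zero-one loss. It also relabels predictions, and so it leaves the hypothesis class. Theorem 2 concerns the whole distribution of a general bounded utility, and stays within the given elements. In exchange, it needs a start-up period.

**Sample compression.** Littlestone and Warmuth [14] introduced compression schemes. Moran and Yehudayoff [19] proved that $O(d\,d^*)$ examples, with some side information, suffice for a class of VC dimension $d$ and dual dimension $d^*$. Proper schemes are known for special families, including maximum classes [10], extremal classes [18] and balls in certain graphs [8]. When the dual Helly number is finite, a vote with a large margin can be replaced by a member of the class [6]. That number can be infinite at VC dimension one.

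**Borrowed techniques.** We repeatedly use the combination of minimax and sampling from [19]. Shrinking a class by controlling its patterns on small sets is an idea from work on the teaching dimension [9, 13]. The alternative that opens the proof of Lemma 1 is in the spirit of the $(p,q)$-theorem [1, 16] and of irreducibility in private learning [11]. RISE's climbing step is the replicator rule from the theory of learning automata [20, 3], and we bound its error as in the analysis of Prod [7].

The new ingredients are a way to shrink the class using points *outside* the sample, and a way to name those points with boundedly many points *inside* it.

## 3 Framework

We are given a set $\mathcal S$ of performance elements, a countable set $\mathcal Q$ of queries, and a utility function $c:\mathcal S\times\mathcal Q\to[0,1]$. Queries are drawn independently from an unknown distribution $P$. Let

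$$C(\Theta)=E_{q\sim P}[\,c(\Theta,q)\,],\qquad C^*=\sup_{\Theta\in\mathcal S}C(\Theta).$$

Both $c$ and $C$ extend linearly to distributions over elements. A *learner* maps its first $n$ queries to a random element $\Theta_n\in\mathcal S$. It *improves in distribution from $n_0$* if

$$\Pr[\,C(\Theta_{n+1})\ge u\,]\ \ge\ \Pr[\,C(\Theta_n)\ge u\,]\qquad\text{for all }P,\ u\text{ and }n\ge n_0. \tag{1}$$

The probability is over both the queries and the learner's random choices.

A nonempty class $H\subseteq\{0,1\}^X$ *shatters* a set if it realizes every pattern on that set. Its *VC dimension* is the largest size of a shattered set. Its *dual dimension* is the VC dimension of the functions $h\mapsto h(x)$, for $x\in X$. We write $d,d^*\ge1$ for upper bounds on these two dimensions. One can always take $d^*\le 2^{d+1}$ [2]. The *pseudo-dimension* of $c$ is the VC dimension of the threshold functions $(q,t)\mapsto\mathbf 1[c(\Theta,q)\ge t]$.

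A *message over* $T\subseteq X$ is a string whose letters are points of $T$ or the symbols $0,1,\#$.

**Definition.** A *proper compression scheme of size $k$* for $H$ is a map $\rho$ from messages over $X$ to $H$ with the following property. For every finite $T\subseteq X$ and every $h\in H$, there is a message $\sigma$ over $T$, of length at most $k$, such that $\rho(\sigma)$ agrees with $h$ on $T$.

In the customary format, this is a subsample of at most $k$ examples together with $O(k\log k)$ bits of side information.

## 4 The NARROW Compression Scheme

This section states the compression theorem, then summarizes the scheme that establishes it.

**Theorem 1.** *Let $H\subseteq\{0,1\}^X$ have VC dimension at most $d$ and dual dimension at most $d^*$.*

1. *If $X$ is finite or countable, then $H$ has a proper compression scheme of size $O(d^3d^*)$, and hence one of size $O(d^3\,2^d)$.*
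2. *For arbitrary $X$, the same holds if $\rho$ may take values in the pointwise closure of $H$.*

We describe the scheme for finite $X$. The encoder knows $T$ and $h$. The decoder maintains a subclass $G$ that contains $h$. For $\tau\subseteq X$, let $G|_\tau$ be the set of patterns that $G$ realizes on $\tau$, and define

$$w(G,\tau)=\big|\,G|_\tau\big|\cdot(2/3)^{|\tau|},\qquad \Phi(G)=\max_{\tau\subseteq T}w(G,\tau).$$

The decoder cannot compute $\Phi(G)$, but it knows an upper bound $W$, initially $2^d$. Once $W<4/3$, all members of $G$ agree on $T$, and any of them will do.

A *frame* is a sequence $\varphi=(\tau_1,\dots,\tau_s)$ of subsets of $T$, each of size at most $8d$. Here $s=O(d^*)$ is fixed in the appendix. Write $G[x{=}y]=\{g\in G:g(x)=y\}$. A frame assigns a score to each label $y$ at each point $x\in X$:

$$\mathrm{sc}_\varphi(x,y)=\frac1{sW}\sum_{a=1}^s w\big(G[x{=}y],\,\tau_a\big).$$

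It thereby defines a partial function on $X$:

$$f_\varphi(x)=y\quad\text{if}\quad \mathrm{sc}_\varphi(x,y)>\tfrac34\ge \mathrm{sc}_\varphi(x,1-y). \tag{2}$$

The frame is *faithful* if $f_\varphi$ is defined on all of $T$ and agrees with $h$ there. Even then, $f_\varphi$ need not extend to a member of $G$. The next lemma lets the encoder make progress in either case.

**Lemma 1 (Naming).** *Let $X$ be finite, let $G\subseteq H$ be nonempty, and let $f:A\to\{0,1\}$ with $A\subseteq X$. There is a decoder, depending only on $G$ and $f$, such that for every $T\subseteq A$ and $h\in G$, some message over $T$ of length $O(d^*+\log d)$ decodes to either*

*(a) a member of $G$ that agrees with $f$ on $T$, or*

*(b) a point $x\in A$ with $h(x)\ne f(x)$.*

If a faithful frame leads to outcome (a), the encoder is finished. Otherwise each faithful frame $\varphi$ names a point $x_\varphi$, and the decoder can infer that its label is $1-f_\varphi(x_\varphi)$. We call these points, together with the points of $T$, *probes*. The appendix shows that $O(d)$ probes always suffice to lower the bound $W$ by a constant factor. Figure 1 gives the resulting encoder.

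```
Algorithm NARROW(H, T, h)
  G ← H;  W ← 2^d
  While W ≥ 4/3 do
      If some faithful frame names a g ∈ G that agrees with h on T
          Then send the frame and the name; Return g
      Choose O(d) probes such that the class G' of members of G
          that agree with h on them has Φ(G') ≤ 0.9 W            <L1>
      Send the descriptions and labels of these probes
      G ← G';  W ← 0.9 W
  Return the first member of G
```

*Figure 1: Code for the NARROW encoder*

We close this section with three comments.

**N-NARROW1.** The probes $x_\varphi$ lie outside the sample. The encoder may choose any $h\in H$ that fits the sample, and it reports the labels of that $h$.

**N-NARROW2.** Lemma 1 has to select an entry from a table of unbounded size. It can do so because a large table is needed only when $T$ contains many distinguishable points. The *choice* of a few such points then carries the index.

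**N-NARROW3.** The theorem needs no structure beyond the VC dimension. For example, the balls of a finite graph with no $K_t$ minor have VC dimension less than $t$ [4]. They therefore have proper schemes of size $O(t^32^t)$, which is a constant for planar graphs.

## 5 The RISE Algorithm

**Theorem 2.** *Let $\mathcal Q$ be countable, and let $c:\mathcal S\times\mathcal Q\to[0,1]$ have pseudo-dimension at most $d$, where $d\ge1$. There is an $n_0=2^{O(d)}$ such that the randomized learner RISE, which returns only elements of $\mathcal S$,*

1. *improves in distribution from $n_0$; and*
2. *satisfies $E[\,C(\Theta_n)\,]\ge C^*-O\big(\sqrt{d\ln n/n}\big)$ for every $P$ and every $n\ge2$.*

*The implied constants are absolute.*

RISE keeps a measure $p$ on elements. On reading a query $q$, it can *climb within* a set $B$ of elements at rate $\eta\le 1/2$:

$$p(\Theta)\ \leftarrow\ p(\Theta)\,\Big(1+\eta\,\big[c(\Theta,q)-c(p_B,q)\big]\Big)\qquad\text{for }\Theta\in B. \tag{3}$$

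Here $p_B$ is the normalized restriction of $p$ to $B$. The update preserves the mass of $B$. On average it moves mass only from worse elements to better ones, but it cannot create mass where there is none. New elements come from two *seeds*.

Apply Theorem 1 to the threshold functions of $c$, with the thresholds restricted to dyadic rationals. Let $\rho$ be the resulting scheme, and let $k=2^{O(d)}$ bound its size, with $k\ge\max\{d,2\}$. We identify each output of $\rho$ with one element that has that threshold function.

- The **fine seed** of $q_1,\dots,q_k$ is the following random element. Pick an integer $j\ge1$ with probability $2^{-j}$. Draw $k$ letters uniformly from a list consisting of the $k2^j$ points $(q_i,\ell/2^j)$ with $1\le\ell\le2^j$, the three symbols, and a blank. Delete the blanks and apply $\rho$.
- The **coarse seed** uses a block of $b=\lceil4K^2dk^2\rceil$ queries, where $K$ is the constant of Fact 2 in the appendix. Call two elements *alike* if $\lfloor k\,c(\cdot,q)\rfloor$ is the same for both, at every query $q$ in the block. Choose one representative of each resulting class, and return a uniformly random representative.

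For a sequence $A$ of $m\ge b$ queries, $\mathrm{Seed}(A)$ is the following distribution. With probability $1/2$, take the fine seed of $k$ distinct, uniformly chosen positions of $A$. Otherwise take the coarse seed of a uniformly chosen one of the first $\lfloor m/b\rfloor$ consecutive blocks. Since the queries are independent and identically distributed,

$$E_A[\,\mathrm{Seed}(A)\,]\ \text{ does not depend on } m. \tag{4}$$

```
Algorithm RISE
  For n < n0: return an element whose average utility on the n queries
              is within 1/n of the best
  At n = n0:  A0 ← the queries so far;  r ← 1/n0
              p ← mass 1 − r on such an element
  From now on, draw Θ_n from  p + r·Seed(A0)

  For m = n0, 2·n0, 4·n0, ... do
      Read m new queries A;  then p ← p + (r/2)·Seed(A), r ← r/2    <L2>
      Θf ← the element with the best average on A, among those
           to which Seed(A) gives mass at least m^(−4k)
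      Θc ← the coarse representative, from any block of A,
           that minimizes the average of |c(Θf,·) − c(Θc,·)| on A
      On m new queries, climb within {Θf, Θc} at rate k·√(ln m / m) <L3>
      On m new queries, climb within all of p at rate √(d ln m / m) <L4>
```

*Figure 2: Code for the RISE algorithm*

RISE holds back a small reserve of probability. In each epoch it exchanges half of that reserve for seeds drawn from a larger sample (Line ⟨L2⟩). By Equation 4, this exchange does not alter the law of $\Theta_n$. By Theorem 1, it is likely to put mass $m^{-O(k)}$ on a nearly optimal element $\Theta_f$. Climbing then amplifies that mass.

**N-RISE1.** Line ⟨L4⟩ alone would give an error bound with $k$ in place of $d$. Line ⟨L3⟩ removes this cost. The elements $\Theta_f$ and $\Theta_c$ behave so similarly that they can be compared quickly, and together they have the much larger mass $m^{-O(d)}$.

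**N-RISE2.** The start-up length $n_0$ is polynomial in $k$. It is therefore polynomial in $d$ whenever the dual dimension of the threshold functions is.

## 6 Conclusion

### 6.1 Limitations

The start-up period in Theorem 2 cannot be removed.

**Theorem 3.** *For each $d\ge1$ there are countable sets $\mathcal S$ and $\mathcal Q$, and a $\{0,1\}$-valued utility of pseudo-dimension $d$, with the following property. No learner with $\sup_P\big(C^*-E[C(\Theta_n)]\big)\to0$ improves in distribution from any $n_0<d$.*

We have not closed the gap between $d$ and $2^{O(d)}$, either for the start-up period or for the compression size. In particular, Theorem 1 does not prove the conjecture that compression of size $O(d)$ is always possible. On uncountable domains, it guarantees properness only for pointwise closed classes.

Equation 1 compares distributions, and an individual run of RISE may still descend. PALO's guarantee, which holds along most runs, is complementary. Finally, NARROW and RISE both search the whole class, and we give no bound on their running time.

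### 6.2 Contributions

This paper shows that every class of finite VC dimension on a countable domain has a proper compression scheme of bounded size. It then applies that scheme to the selection of performance elements, for countably many queries and bounded utilities of finite pseudo-dimension. The resulting learner approaches the global optimum at the classical rate. After a start-up period that does not depend on the distribution, no further query reduces its chance of reaching any utility level.

## A Proofs

We use the minimax theorem for finite games, and two standard facts (see [22, Sections 2.6 and 2.14]).

**Fact 1 (Sauer–Shelah).** A class of VC dimension at most $d$ realizes at most $\sum_{i\le d}\binom ti\le(t+1)^d$ patterns on $t$ points.

**Fact 2 (Uniform convergence).** There is an absolute constant $K\ge1$ such that the following holds. Let $F$ be a class of $[0,1]$-valued functions on a countable set, with pseudo-dimension at most $d$. For $m$ independent draws from any distribution, the supremum over $F$ of the absolute difference between sample mean and true mean has expectation at most $K\sqrt{d/m}$. The same bound holds for the class $\{|f-f'|:f,f'\in F\}$.

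In particular, some sequence of $m$ points attains the bound of Fact 2.

### Proof of Lemma 1

If $A$ is empty, any member of $G$ will do. Otherwise, say that $g$ *errs* at $x\in A$ if $g(x)\ne f(x)$. Let

$$M_0=\lceil16K^2\max\{d,d^*\}\rceil,\qquad M_{i+1}=M_i^{4d^*}.$$

**The tables.** For each level $i\ge 0$ we fix a table of $M_i^3$ entries, depending only on $G$ and $f$. Consider the game in which one player picks $g\in G$, the other picks $x\in A$, and the payoff is $1$ if $g$ errs at $x$. Note that $K\sqrt{\max\{d,d^*\}/M_i^3}<1/(2M_i)$.

- Suppose the value of the game is at most $1/(2M_i)$. Sample from the optimal distribution on $G$, and apply Fact 2 to the dual class. This gives a *list* of $M_i^3$ members of $G$ such that, at each $x\in A$, less than a $1/M_i$ fraction of them err.
- Otherwise, sample from the optimal distribution on $A$, and apply Fact 2 to the error sets of $G$. This gives $M_i^3$ *witness* points in $A$ such that every member of $G$ errs at one of them.

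When levels $0,\dots,i$ all hold lists, write $x\sim_i x'$ if each member of these lists errs at both points or at neither. The lists have at most $2M_i^3$ members in total. The class of $x$ is determined by $f(x)$ and by the values of those members at $x$. By Fact 1 for the dual class, the number of classes of $\sim_i$ is at most

$$2\,(2M_i^3+1)^{d^*}\le M_i^{4d^*}=M_{i+1}. \tag{5}$$

Let $\sim_{-1}$ have a single class. Each of these relations refines its predecessor.

**The required entry.** Given $T$ and $h$, let $i$ be the first level that holds either witnesses, or a list with a member that makes no error on $T$. Such a level exists, because any list with $M_i\ge|T|$ has such a member. Some entry of table $i$ satisfies (a) or (b). It remains to communicate $i$ and the index of that entry.

If $i=0$, send a flag and the index in binary. This takes $O(\log d+\log d^*)$ symbols.

Now let $i\ge1$ and $M=M_{i-1}$. Every member of list $i-1$ errs on $T$, and each class of $\sim_{i-1}$ accounts for less than a $1/M$ fraction of the members. Hence

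$$T\text{ meets more than }M\text{ classes of }\sim_{i-1}. \tag{6}$$

**Sending the level.** By Equation 5, $\sim_{i-2}$ has at most $M$ classes. So $T$ contains two points that are equivalent under $\sim_{i-2}$ but not under $\sim_{i-1}$. Send them. The decoder recovers $i-1$ as the first level that separates them.

**Sending the index.** Let $Z$ be the set of classes of $\sim_{i-1}$, so $|Z|\le M^{4d^*}$. Table $i$ has $M^{12d^*}$ entries. Put $t=12d^*+3$. We claim that there is a map $\chi$ from $Z^t$ to the indices of table $i$ that is onto when restricted to $B^t$, for every $B\subseteq Z$ of size $M$.

Choose $\chi$ uniformly at random. A given $B$ misses a given index with probability at most $\exp(-M^t/M^{12d^*})=\exp(-M^3)$. The number of such pairs is at most

$$M^{4d^*M+12d^*}\le\exp(16d^*M\ln M)<\exp(M^3),$$

because $M\ge16d^*$. This proves the claim.

Fix such a $\chi$ in advance. By Equation 6, there are $t$ points of $T$ whose classes $\chi$ maps to the required index. Send them. □ (Lemma 1)

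### Proof of Theorem 1

Assume first that $X$ is finite.

**Step 1: Weights.** For $0<z\le1$ we have $\sum_{i\le d}\binom ti\le z^{-d}(1+z)^t$. Taking $z=1/2$ and $z=1/4$, Fact 1 gives

$$w(G,\tau)\le2^d\qquad\text{and}\qquad w(G,\tau)\le4^d(5/6)^{|\tau|}.$$

The first bound shows that $\Phi(H)\le2^d$. The second shows that $w(G,\tau)\ge1$ implies $|\tau|\le8d$.

Now consider one iteration of NARROW, with $h\in G$, $\Phi(G)\le W$ and $W\ge4/3$. For $x\in T$ and $\tau\subseteq T$,

$$w(G[x{=}0],\tau)+w(G[x{=}1],\tau)\le\tfrac32W. \tag{7}$$

Indeed, the left side equals $\frac32w(G,\tau\cup\{x\})$ if $x\notin\tau$, and it equals $w(G,\tau)$ if $x\in\tau$.

Set $s=\lceil144K^2d^*\rceil$. For each faithful frame $\varphi$, apply Lemma 1 to $G$ and $f_\varphi$. If outcome (a) is ever available, NARROW returns a correct hypothesis. Otherwise, fix for each faithful frame a named point $x_\varphi$ at which $f_\varphi$ is defined and differs from $h$. We must show that Line ⟨L1⟩ can be carried out.

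**Step 2: Bundles.** A *bundle* is a pair $(\tau,U)$, where $\tau\subseteq T$, the members of $U\subseteq G$ have distinct patterns on $\tau$, and

$$|U|\,(2/3)^{|\tau|}>0.9\,W.$$

A subclass $G'\subseteq G$ has $\Phi(G')\le0.9W$ exactly when it contains the set $U$ of no bundle. We may therefore assume that bundles exist. As $0.9W>1$, every bundle has $|\tau|\le8d$.

Let $\delta_U(x)$ be the fraction of $U$ that differs from $h$ at $x$. The remaining members of $U$ lie in $G[x{=}h(x)]$, so for every $x\in X$,

$$w\big(G[x{=}h(x)],\tau\big)\ \ge\ 0.9\,W\,(1-\delta_U(x)). \tag{8}$$

**Step 3: For every distribution $\mu$ on bundles, some probe $x$ has $E_\mu[\delta_U(x)]\ge1/12$.**

Draw $(\tau_1,U_1),\dots,(\tau_s,U_s)$ independently from $\mu$, and let $\bar\delta(x)=\frac1s\sum_a\delta_{U_a}(x)$. Also draw $g_a$ uniformly from $U_a$. Given the bundles, $\bar\delta(x)$ is the expected fraction of the $g_a$ that differ from $h$ at $x$. Jensen's inequality, and Fact 2 for the dual class, give

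$$E\,\max_{x\in X}\big|\bar\delta(x)-E_\mu[\delta_U(x)]\big|\ \le\ E\,\max_{x\in X}\Big|\frac1s\sum_a g_a(x)-E[g_1(x)]\Big|\ \le\ K\sqrt{d^*/s}\ \le\ \frac1{12}.$$

Fix bundles for which the maximum on the left is at most $1/12$. It now suffices to find a probe with $\bar\delta(x)\ge1/6$.

Suppose that no point of $T$ is such a probe, and consider the frame $\varphi=(\tau_1,\dots,\tau_s)$. By Equation 8, for every $x\in X$,

$$\bar\delta(x)<\tfrac16\quad\Longrightarrow\quad \mathrm{sc}_\varphi(x,h(x))>0.9\cdot\tfrac56=\tfrac34. \tag{9}$$

This applies to each $x\in T$. For those points Equation 7 bounds the sum of the two scores by $3/2$, so the other label scores less than $3/4$. Thus $\varphi$ is faithful, and the probe $x_\varphi$ exists.

At $x_\varphi$, the function $f_\varphi$ is defined and differs from $h$. Equation 2 then gives $\mathrm{sc}_\varphi(x_\varphi,h(x_\varphi))\le3/4$. By Equation 9, $\bar\delta(x_\varphi)\ge1/6$, as required.

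**Step 4: Few probes suffice.** By Step 3 and the minimax theorem, there is a distribution $\nu$ on probes with $E_{x\sim\nu}[\delta_U(x)]\ge1/12$ for every bundle. Hence every bundle has a member $g$ with

$$\nu\{x:g(x)\ne h(x)\}\ge1/12.$$

These disagreement sets have VC dimension at most $d$. By Fact 2, some $\lceil169K^2d\rceil$ probes estimate all of their measures to within $1/13$. Every bundle thus has a member that differs from $h$ at one of these probes.

Let $G'$ consist of the members of $G$ that agree with $h$ on these probes. It contains $h$, and it contains no bundle's set $U$. So $\Phi(G')\le0.9W$.

**Step 5: Correctness and size.** As $0.9^7<1/2$, there are at most $7d$ iterations. If the loop ends, then $\Phi(G)<4/3$. A point $x\in T$ at which $G$ takes both values would have $w(G,\{x\})=4/3$. So every member of $G$ agrees with $h$ on $T$.

The decoder knows $G$ and $W$ throughout. From a frame it computes $f_\varphi$, and hence the decoder of Lemma 1. A frame and a name, with tags and separators, take $O(sd+d^*+\log d)=O(d\,d^*)$ letters. A probe in $T$, with its label, takes $O(1)$ letters. Each iteration sends $O(d)$ such items, so the total length is $k=O(d^3d^*)$. Malformed messages are mapped to a fixed member of $H$.

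**Step 6: Infinite domains.** For each finite $Y\subseteq X$, let $\rho_Y$ be the scheme of size $k$ just constructed for $H|_Y$. Fix an ultrafilter on the finite subsets of $X$ that contains $\{Y:Y\supseteq Y_0\}$ for every finite $Y_0$. Define $\bar\rho(\sigma)(x)$ as the limit of $\rho_Y(\sigma)(x)$ along this ultrafilter. On any finite set, $\bar\rho(\sigma)$ agrees with a member of $H$, so it lies in the pointwise closure of $H$.

Given $T$ and $h$, there are only finitely many messages over $T$ of length at most $k$. One of them therefore succeeds for a family of sets $Y$ that belongs to the ultrafilter. That message succeeds for $\bar\rho$, which proves Part 2.

If $X$ is countable, enumerate it, and append to the message the last point $x$ of $T$ in this enumeration. The decoder returns a member of $H$ that agrees with $\bar\rho(\sigma)$ on all points up to and including $x$. (For empty $T$, any member will do.) This proves Part 1. □ (Theorem 1)

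### Proof of Theorem 2

We first record two properties of the climbing step. Both arguments are standard [3, 7].

**Lemma 2.** *Let $p_0$ be a probability distribution on countably many elements. Let $p_1,\dots,p_m$ result from applying Equation 3 to its whole support, at rate $0<\eta\le1/2$, on fresh queries.*

*(i) For each $u$, the expected mass that $p_i$ gives to $\{\Theta:C(\Theta)\ge u\}$ is nondecreasing in $i$.*

*(ii) Suppose that $E_q[(c(\Theta,q)-c(\Theta',q))^2]\le V$ for all $\Theta,\Theta'$ in the support. If $\pi$ is a finitely supported distribution with $\omega\pi\le p_0$ for some $\omega>0$, then*

$$E[\,C(p_m)\,]\ \ge\ C(\pi)-\frac{\ln(1/\omega)}{\eta m}-\eta V.$$

**Proof.** Given the current distribution $p$, the expected change of the mass in (i) is

$$\eta\sum_{C(\Theta)\ge u}\ \sum_{C(\Theta')<u}p(\Theta)\,p(\Theta')\,\big(C(\Theta)-C(\Theta')\big)\ \ge\ 0.$$

For (ii), let $z_i(\Theta)=c(\Theta,q_i)-c(p_{i-1},q_i)$. Using $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, and then Jensen's inequality,

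$$\sum_\Theta\pi(\Theta)\sum_{i=1}^m\big(\eta z_i(\Theta)-\eta^2z_i(\Theta)^2\big)\ \le\ \sum_\Theta\pi(\Theta)\ln\frac{p_m(\Theta)}{p_0(\Theta)}\ \le\ \ln\frac1\omega.$$

Convexity gives $E[z_i(\Theta)^2]\le V$. Taking expectations yields the stated bound for the average of $E[C(p_0)],\dots,E[C(p_{m-1})]$. By (i), $E[C(p_m)]$ is at least that average. □ (Lemma 2)

Let $\epsilon_m=K\sqrt{d/m}+\sqrt{\ln m/m}$. Choose a power of two $n_0\ge\max\{b^2,64\}$ such that every $m\ge n_0$ satisfies

$$\epsilon_m\le1/k\qquad\text{and}\qquad k\sqrt{\ln m/m}\le1/2.$$

As $d\le k$, we can take $n_0=O(k^6)=2^{O(d)}$. Both rates in Figure 2 are then at most $1/2$.

**Part 1.** For $n\ge n_0$, the law of $\Theta_n$ is $E[\,p+r\,\mathrm{Seed}(A_0)\,]$. Nothing changes while the sequence $A$ is being read. By Equation 4, the exchange on Line ⟨L2⟩ preserves this expectation.

Every other query is used to climb within a set that was chosen before the query arrived. Apply Lemma 2(i) to the normalized restriction of $p$ to that set, conditionally on the past. Averaging over the past gives Equation 1.

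**Part 2.** Consider the epoch with parameter $m$, which begins with $r=1/m$. By the *distance* between two elements we mean the mean of $|c(\Theta,\cdot)-c(\Theta',\cdot)|$. Call $A$ *good* if

- it estimates all utilities and all distances to within $\epsilon_m$, and
- at least one of its blocks estimates all distances to within $1/k$.

By Fact 2 and McDiarmid's inequality, the first condition fails with probability at most $2/m^2$. By Fact 2, Markov's inequality and the choice of $b$, each block independently fails with probability at most $1/2$. There are at least $\lfloor\sqrt m\rfloor\ge\log_2m$ blocks. So $A$ is good with probability at least $1-3/m$. Condition on a good $A$ and on the earlier queries.

*The element $\Theta_f$ is nearly optimal.* Let $\Theta$ be any element. Compress its threshold function on the set

$$T=\{(q,\ell/m):q\in A,\ 1\le\ell\le m\}.$$

The reconstructed element has utility within $1/m$ of $\Theta$'s at every query in $A$. Its message mentions at most $k$ queries, and $m$ is a power of two. Hence $\mathrm{Seed}(A)$ gives it mass at least

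$$\tfrac12\cdot m^{-k}\cdot\tfrac1m\cdot(km+4)^{-k}\ \ge\ m^{-4k}.$$

It is therefore a candidate for $\Theta_f$. As $\Theta$ was arbitrary,

$$C(\Theta_f)\ge C^*-2\epsilon_m-1/m. \tag{10}$$

*The element $\Theta_c$ is close to it.* In an accurate block, the representative of $\Theta_f$'s class has empirical distance less than $1/k$ from $\Theta_f$. Its true distance is thus at most $2/k$. The element $\Theta_c$ is at least as close on $A$, so its true distance from $\Theta_f$ is at most $2/k+2\epsilon_m\le4/k$.

*Both elements have mass.* By Fact 1, a block has at most $(bk+1)^d\le m^{2d}$ representatives. After Line ⟨L2⟩, therefore,

$$p(\Theta_f)\ge\frac{m^{-4k}}{2m}\ge m^{-5k},\qquad p(\Theta_c)\ge\frac1{2m}\cdot\frac1{2m}\cdot m^{-2d}\ge m^{-5d}.$$

Normalizing a restriction of $p$ can only increase these masses.

*Line ⟨L3⟩.* Apply Lemma 2(ii) with $\pi$ concentrated on $\Theta_f$, with $\omega=m^{-5k}$ and $V=4/k$. Let $\pi'$ be the normalized restriction of $p$ to $\{\Theta_f,\Theta_c\}$ at the end of this line. Then

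$$E[\,C(\pi')\,]\ge C(\Theta_f)-9\sqrt{\ln m/m}. \tag{11}$$

*Line ⟨L4⟩.* At the start of this line, the pair still has total mass at least $m^{-5d}$. Conditionally on the past, apply Lemma 2(ii) with $\pi=\pi'$, with $\omega=m^{-5d}$ and $V=1$. Let $\bar p$ be the normalized $p$ at the end of the epoch. Then

$$E[\,C(\bar p)\,]\ge E[\,C(\pi')\,]-6\sqrt{d\ln m/m}. \tag{12}$$

The reserve costs at most $1/m$, and the event that $A$ is not good costs at most $3/m$. By Equations 10–12, the epoch ends with expected utility at least $C^*-O(\sqrt{d\ln m/m})$.

This epoch ends by query $6m$. So if some epoch has been completed by time $n$, the last such epoch has $n/12\le m\le n$, and Part 1 carries its bound forward to time $n$. For $n\le n_0$, the required bound follows directly from Fact 2. Part 1 extends it to the remaining times, $n_0<n<4n_0$. □ (Theorem 2)

### Proof of Theorem 3

Let $\mathcal Q=\mathbb N\times\{+,-\}$, and let $\mathcal S$ consist of the $d$-element subsets of $\mathbb N$. Define

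$$c(B,(x,+))=\mathbf 1[x\in B],\qquad c(B,(x,-))=\mathbf 1[x\notin B].$$

This utility has pseudo-dimension $d$. Suppose that a learner has a uniformly vanishing expected shortfall, and improves in distribution from some $n_0<d$. Choose $n\ge n_0$ at which its expected shortfall is at most $1/(2d)$ for every $P$.

For $B\in\mathcal S$, let $P_B^\pm$ be uniform on $B\times\{\pm\}$. Under $P_B^+$, every element other than $B$ falls short by at least $1/d$. So $\Theta_n=B$ with probability at least $1/2$.

Now let $P_B=\frac13P_B^++\frac23P_B^-$. Under $P_B$, all $n$ signs are positive with probability $3^{-n}$, and so $\Theta_n=B$ with probability at least $3^{-n}/2$. But $B$ is the unique *worst* element under $P_B$. Equation 1 therefore forces

$$\Pr_{P_B}[\,\Theta_{n_0}=B\,]\ge3^{-n}/2\qquad\text{for every }B\in\mathcal S.$$

Draw $B$ uniformly from the $d$-element subsets of $\{1,\dots,N\}$. Given fewer than $d$ queries from $P_B$, the set $B$ remains uniform over at least $N-d+1$ possibilities. The average of the left side is thus at most $1/(N-d+1)$. For large $N$, this is a contradiction. □ (Theorem 3)
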